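\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\G}{\tilde{\nabla}_L F}

\title{A Distance Identity for Momentum Methods\\
and a Short Proof of the Rate of FISTA-G}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FISTA-G, a method of Lee, Park, and Ryu, reduces the squared gradient
mapping norm of a composite convex function at rate
$\mathcal{O}((F(x_0)-F_\star)/K^2)$. Its existing analyses depend on a
specially constructed Lyapunov function or on weights chosen to cancel
cross terms between gradient mappings. We give a short proof that needs
neither. The decay of the ordinary mechanical energy and one telescoping
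identity for distances yield an explicit bound for every sequence of
momentum coefficients in $(0,1)$. This bound is a maximum of $K+1$ numbers,
and FISTA-G is the one method that makes them all equal. We recover the
original theorem in full, with its denominator $(K+2)^2$ improved to
$(K+4)(K+8)$.
\end{abstract}

\section{Introduction}

In 2021, Lee, Park, and Ryu \cite{LPR} introduced FISTA-G and showed that
running it after FISTA \cite{BT} makes the squared gradient norm
$\mathcal{O}(1/K^4)$ in composite convex minimization. The two methods
differ only in their momentum coefficients. Their analyses, however, look
quite different. The proof for FISTA-G uses an auxiliary sequence of
iterates and a Lyapunov function found through plane geometry, and the
coefficients obey a recursion whose purpose is hard to see from its formula.

In this work, we prove the rate of FISTA-G from two facts that do not depend
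on that recursion. First, a momentum method dissipates energy, and the total
dissipation is at most the decrease in function value. Second, an identity
for the distances to the last iterate bounds the final gradient mapping by a
linear combination of the amounts dissipated at each step. The recursion of
FISTA-G says precisely that all coefficients of this combination are equal.

\subsection{Preliminaries and notations}

We use the notation of \cite{LPR}. The problem is
\begin{equation}
\underset{x\in\mathbb{R}^n}{\text{minimize}}\quad F(x):=f(x)+g(x),
\tag{P}\label{P}
\end{equation}
with $f\colon\mathbb{R}^n\to\mathbb{R}$ convex and differentiable,
$\nabla f$ Lipschitz with constant $L>0$, and
$g\colon\mathbb{R}^n\to\mathbb{R}\cup\{\infty\}$ proper, closed, and convex.
Let $F_\star=\inf F$. The prox-grad step $x^\oplus$ is the unique minimizer of
\[
m_x(w)=f(x)+\langle\nabla f(x),w-x\rangle+g(w)+\frac L2\norm{w-x}^2,
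\]
and the gradient mapping is $\G(x)=L(x-x^\oplus)$. We write
$\min\norm{\partial F(x)}$ for the least norm of a subgradient of $F$ at $x$.
All we need to know about \eqref{P} is that, for $x,w\in\mathbb{R}^n$,
\begin{align}
\frac2L\bigl(F(x^\oplus)-F(w)\bigr)&\le\norm{x-w}^2-\norm{x^\oplus-w}^2,
\label{eq:three}\\
\min\norm{\partial F(x^\oplus)}&\le2\norm{\G(x)}.\label{eq:sub}
\end{align}
Both inequalities are standard \cite{BT,KF18}, and
Appendix~\ref{s:prelim} contains their proofs.

\subsection{Prior works}

Nesterov \cite{Nes} drew attention to the problem of making gradients small.
For $g=0$, Kim and Fessler's OGM-G \cite{KF21} attains the rate
$\mathcal{O}((f(x_0)-f_\star)/K^2)$ on the squared gradient norm, and
preceding it with an accelerated method gives
$\mathcal{O}(\norm{x_0-x_\star}^2/K^4)$ \cite[Remark~2.1]{NGGD}. OGM-G has
since been studied with potential functions \cite{DW,LPR,YSNYM}, and in
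continuous time with an energy centered at the terminal point \cite{SRR}.

For general $g$, the closest works are the original analysis of FISTA-G
\cite{LPR} and Florea's template \cite{Flo}, which recovers OGM-G and FISTA-G
and produces an adaptive variant. We compare our proof with these two in
Section~\ref{ss:compare}. Other approaches transfer a proof from a different
problem. H-duality \cite{KOPR,SW} converts proofs for one method into proofs
for its time reversal, and Bok and Altschuler \cite{BA} convert proofs for
smooth problems into candidate proofs for composite ones. The composite
methods of \cite{KOPR,BA} have better constants than FISTA-G, but they are
different methods, and such a transfer needs both an initial proof and the
conversion argument.

Our ingredients come from an older literature on inertial methods. The decay
of the mechanical energy (Observation~\ref{obs:energy}) is classical; see
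\cite{CD,AC}. Expanding squared distances to a fixed point, usually a
minimizer, is the standard route to convergence of the iterates
\cite{AA,CD,AC}, and Observation~\ref{obs:dist} is a summed expansion of this
kind. The choice of $x_K^\oplus$ as the point of comparison is taken from
\cite{LPR}.

\subsection{Contribution}

Our main contribution is a short, self-contained proof of
\cite[Theorem~1]{LPR}, for the same method and with a slightly smaller bound.
The proof passes through Theorem~\ref{thm:general}, a closed-form bound for
arbitrary momentum coefficients in $(0,1)$, which also explains the recursion
defining FISTA-G. As a secondary contribution, we obtain the numerical
constant from a single monotone scalar quantity.

\section{The rates of FISTA-G and FISTA+FISTA-G}

In this section, we state the method and its guarantees.
Section~\ref{s:main} carries out the analysis.

\subsection{The $\mathcal{O}((F(x_0)-F_\star)/K^2)$ rate}

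Fix the iteration count $K\ge0$. The method (\textbf{FISTA-G}) of \cite{LPR} is
\[
x_{k+1}=x_k^\oplus+
\frac{\varphi_{k+1}-\varphi_{k+2}}{\varphi_k-\varphi_{k+1}}
(x_k^\oplus-x_{k-1}^\oplus)\qquad\text{for }k=0,\dots,K-1,
\]
with $x_{-1}^\oplus:=x_0$, $\varphi_{K+1}=0$, $\varphi_K=1$, and, for
$k=K-1,\dots,0$,
\begin{equation}\label{eq:phi}
\varphi_k=\frac{\varphi_{k+2}^2-\varphi_{k+1}\varphi_{k+2}+2\varphi_{k+1}^2
+(\varphi_{k+1}-\varphi_{k+2})\sqrt{\varphi_{k+2}^2+3\varphi_{k+1}^2}}
{\varphi_{k+1}+\varphi_{k+2}}.
\end{equation}

\begin{theorem}\label{thm:main}
When FISTA-G is applied to \eqref{P},
\[
\min\norm{\partial F(x_K^\oplus)}^2\le4\norm{\G(x_K)}^2
\le\frac{264L}{(K+4)(K+8)}\bigl(F(x_0)-F_\star\bigr).
\]
\end{theorem}

Since $(K+4)(K+8)>(K+2)^2$, this contains \cite[Theorem~1]{LPR}.

\begin{proof}
The first inequality is \eqref{eq:sub}. Theorem~\ref{thm:general} and
Lemma~\ref{lem:equal} below give
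$\norm{\G(x_K)}^2\le2L\tau_0(F(x_0)-F_\star)$, and Lemma~\ref{lem:size} gives
$\tau_0\le33/((K+4)(K+8))$.
\end{proof}

\subsection{The $\mathcal{O}(\norm{x_0-x_\star}^2/K^4)$ rate}

The method (\textbf{FISTA+FISTA-G}) of \cite{LPR} computes the FISTA iterates
$x_0,\dots,x_K$ and uses $x_K^\oplus$ as the starting point for $K$
iterations of FISTA-G. Call the last iterate $x_{2K}$.

\begin{corollary}
If $x_\star$ solves \eqref{P}, then FISTA+FISTA-G satisfies
\[
\min\norm{\partial F(x_{2K}^\oplus)}^2\le4\norm{\G(x_{2K})}^2
\le\frac{528L^2}{(K+2)^2(K+4)(K+8)}\norm{x_0-x_\star}^2.
\]
\end{corollary}

\begin{proof}
FISTA guarantees $F(x_K^\oplus)-F_\star\le2L\norm{x_0-x_\star}^2/(K+2)^2$
\cite[Theorem~4.4]{BT}. Insert this into Theorem~\ref{thm:main}.
\end{proof}

\section{Energy and distances in momentum methods}\label{s:main}

In this section, we analyze all momentum methods at once and specialize to
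FISTA-G at the end. Take any numbers
\[
d_0>d_1>\dots>d_K=1,\qquad d_{K+1}=0,
\]
abbreviate $y_k=x_k^\oplus$ and $y_{-1}=x_0$, and consider
\begin{equation}
x_{k+1}=y_k+\frac{d_{k+1}}{d_k}(y_k-y_{k-1})
\qquad\text{for }k=0,\dots,K-1.\tag{M}\label{M}
\end{equation}
Every sequence of $K$ momentum coefficients in $(0,1)$ can be written this
way. In terms of the scaled velocities $u_k=(y_k-y_{k-1})/d_k$ and
$u_{-1}=0$, we have
\begin{equation}\label{eq:u}
x_k=y_{k-1}+d_ku_{k-1},\qquad y_k=y_{k-1}+d_ku_k
\qquad\text{for }k=0,\dots,K.
\end{equation}

\subsection{Two observations}

For $k=0,\dots,K$, define the potential energy, the total energy, and the
dissipation by
\[
e_k=\frac2L\bigl(F(y_k)-F(y_K)\bigr),\qquad
E_k=e_k+d_k^2\norm{u_k}^2,\qquad
q_k=(d_k^2-d_{k+1}^2)\norm{u_k}^2\ge0.
\]

\begin{observation}\label{obs:energy}
In \eqref{M}, $E_0\le\frac2L(F(x_0)-F(y_K))$, and
$E_k\ge q_k+\dots+q_K$ for $k=0,\dots,K$.
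\end{observation}

\begin{proof}
The first claim is \eqref{eq:three} with $x=w=x_0$. For $k<K$,
\eqref{eq:three} with $x=x_{k+1}$ and $w=y_k$ reads
$E_{k+1}\le e_k+d_{k+1}^2\norm{u_k}^2=E_k-q_k$. Finally, $E_K=q_K$.
\end{proof}

\begin{observation}\label{obs:dist}
In \eqref{M},
\[
\sum_{k=0}^K\frac{\norm{x_k-y_K}^2-\norm{y_k-y_K}^2}{d_k}
=\sum_{k=0}^K(d_k+d_{k+1})\norm{u_k}^2.
\]
\end{observation}

\begin{proof}
Let $s_k=2\langle u_k,y_k-y_K\rangle$, so that $s_{-1}=s_K=0$. By \eqref{eq:u},
\begin{align*}
\norm{x_k-y_K}^2-\norm{y_{k-1}-y_K}^2&=d_k^2\norm{u_{k-1}}^2+d_ks_{k-1},\\
\norm{y_{k-1}-y_K}^2-\norm{y_k-y_K}^2&=d_k^2\norm{u_k}^2-d_ks_k.
\end{align*}
Add the two lines, divide by $d_k$, and sum over $k$. The $s_k$ cancel.
\end{proof}

\subsection{A bound for arbitrary momentum}

The last summand on the left of Observation~\ref{obs:dist} is
$\norm{x_K-y_K}^2=\norm{\G(x_K)}^2/L^2$, the quantity we want to bound.
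Solving for it gives the following theorem.

\begin{theorem}\label{thm:general}
When \eqref{M} is applied to \eqref{P},
\[
\norm{\G(x_K)}^2\le2L\Bigl(\max_{0\le k\le K}\rho_k\Bigr)
\bigl(F(x_0)-F(x_K^\oplus)\bigr),
\qquad\text{where}\quad
\rho_k=\frac{2d_k+d_{k+1}}{d_k^2-d_{k+1}^2}-\sum_{j=0}^k\frac1{d_j}.
\]
\end{theorem}

\begin{proof}
We have
\begin{align*}
\norm{x_K-y_K}^2
&\stackrel{\text{(i)}}{\le}
\sum_{k=0}^K\Bigl((d_k+d_{k+1})\norm{u_k}^2-\frac{e_k}{d_k}\Bigr)
=\sum_{k=0}^K\Bigl((2d_k+d_{k+1})\norm{u_k}^2-\frac{E_k}{d_k}\Bigr)\\
&\stackrel{\text{(ii)}}{\le}
\sum_{k=0}^K\Bigl(\frac{2d_k+d_{k+1}}{d_k^2-d_{k+1}^2}\,q_k
-\frac{q_k+\dots+q_K}{d_k}\Bigr)
=\sum_{k=0}^K\rho_kq_k.
\end{align*}
Here (i) uses Observation~\ref{obs:dist}, the bound
$e_k\le\norm{x_k-y_K}^2-\norm{y_k-y_K}^2$ from \eqref{eq:three} for $k<K$,
and $e_K=0$, while (ii) uses Observation~\ref{obs:energy}. To finish, note
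that $q_k\ge0$, that $\max_k\rho_k\ge\rho_0>0$, and that
$\sum_kq_k\le E_0\le\frac2L(F(x_0)-F(y_K))$ by Observation~\ref{obs:energy}.
\end{proof}

\subsection{The coefficients of FISTA-G}

Only scalar calculations remain. For the sequence \eqref{eq:phi}, let
\[
d_k=\varphi_k-\varphi_{k+1},\qquad
\tau_k=\frac{\varphi_k+\varphi_{k+1}}{d_k^2}\qquad\text{for }k=0,\dots,K,
\]
and set $d_{K+1}=\varphi_{K+2}=0$ and $\tau_{K+1}=2$.

\begin{lemma}\label{lem:equal}
FISTA-G is an instance of \eqref{M}, and $\rho_0=\dots=\rho_K=\tau_0$.
\end{lemma}

\begin{proof}
Let $k<K$, $a=\varphi_{k+1}$, and $b=\varphi_{k+2}$. If $a>b\ge0$, then
subtracting $a$ from \eqref{eq:phi} gives
\[
r:=\frac{d_k}{d_{k+1}}=\frac{a-b+\sqrt{3a^2+b^2}}{a+b}>1.
\]
Backward induction therefore gives $d_0>\dots>d_K=1$, which is the first
claim. Expanding $((a+b)r-(a-b))^2=3a^2+b^2$ and dividing by $a+b$, we get
$(a+b)r^2=2a+2(a-b)r=2\varphi_k$. In other words,
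\begin{equation}\label{eq:tau}
\tau_{k+1}=\frac{2\varphi_k}{d_k^2}=\tau_k+\frac1{d_k},
\end{equation}
and this holds for $k=K$ as well. Hence, for $k=0,\dots,K$,
\[
\tau_{k+1}(d_k^2-d_{k+1}^2)=2\varphi_k-\varphi_{k+1}-\varphi_{k+2}
=2d_k+d_{k+1},
\]
and so $\rho_k=\tau_{k+1}-\sum_{j=0}^k1/d_j=\tau_0$.
\end{proof}

\begin{lemma}\label{lem:size}
For FISTA-G, $\tau_0\le\dfrac{33}{(K+4)(K+8)}$.
\end{lemma}

\begin{proof}
Let $c_k=\tau_kd_k>0$ for $k=0,\dots,K$. Then $c_K=1$,
$c_k-1=2\varphi_{k+1}/d_k$, and $c_k+1=2\varphi_k/d_k=\tau_{k+1}d_k$ by
\eqref{eq:tau}. For $k<K$, it follows that
\begin{equation}\label{eq:c}
c_k^2=1+2\tau_{k+1}\varphi_{k+1}=c_{k+1}^2+c_{k+1}+1.
\end{equation}
Thus $c_k\ge c_{k+1}+\frac12$, and $c_0\ge1+\frac K2$.

Now let $M_k=\tau_k(c_k+1)(c_k+3)=\tau_{k+1}(c_k^2+3c_k)$. We have $M_K=8$
and, if $K\ge1$, $c_{K-1}=\sqrt3$ and $M_{K-1}=3+3\sqrt3<\frac{33}4$. For
$k\le K-2$, we have $c_{k+1}\ge\sqrt3>\frac53$, so \eqref{eq:c} gives
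$c_k\le c_{k+1}+\frac23$ and
\[
M_k\le\tau_{k+1}(c_{k+1}^2+4c_{k+1}+3)=M_{k+1}.
\]
Therefore $\tau_0(K+4)(K+8)\le4M_0\le33$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Comparison with earlier analyses}\label{ss:compare}

\paragraph{Where the recursion comes from.}
The condition $\rho_k=\rho_{k+1}$ prescribes the value of
\[
\frac{2d_k+d_{k+1}}{d_k^2-d_{k+1}^2}
=\frac{3}{2(d_k-d_{k+1})}+\frac1{2(d_k+d_{k+1})}
\]
in terms of $d_{k+1}$ and $d_{k+2}$. This expression is strictly decreasing
in $d_k>d_{k+1}$, so the condition has at most one solution $d_k$. By
Lemma~\ref{lem:equal}, FISTA-G is the only instance of \eqref{M} with all
$\rho_k$ equal. One could thus prove Theorem~\ref{thm:general} without
knowing FISTA-G and then read \eqref{eq:phi} off the result.

\paragraph{What is removed.}
The proof in \cite{LPR} rewrites the method with auxiliary iterates $z_k$,
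introduces the function
\begin{align*}
U_k&=\tau_k\Bigl(\frac1{2L}\norm{\G(x_k)}^2+F(y_k)-F(y_K)
-\langle\G(x_k),x_k-y_{k-1}\rangle\Bigr)\\
&\qquad+\frac L{\varphi_k}\langle z_k-y_{k-1},z_k-y_K\rangle,
\end{align*}
and proves $U_{k+1}\le U_k$ by a six-step geometric calculation under two
conditions coupling $\tau_k$ and $\varphi_k$. The analysis in \cite{Flo}
introduces two weight sequences and an accumulated gradient, unrolls the
iterates, and collects the coefficients of all pairwise inner products of
gradient mappings. In both, suitable weights must be supplied before the
cross terms disappear. Here the only cross terms are the $s_k$, which cancel
for every choice of momentum. There is no change of algorithmic form, no
potential to design, and no coupling condition to impose.

\paragraph{What is shared.}
Like \cite{LPR}, we apply \eqref{eq:three} with $w=y_{k-1}$ and $w=y_K$, and
for FISTA-G we arrive at the same number $\tau_0$. The simplification lies in
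how these inequalities are combined. The recursion \eqref{eq:c} also appears
in the appendix of \cite{LPR}, where it is reached through three changes of
variables and followed by a manipulation of products. The monotonicity of
$M_k$ replaces that manipulation.

\section{Conclusion}

We derived the rate of FISTA-G from the decay of the mechanical energy and an
identity for the distances to the last iterate. Together they bound the final
squared gradient mapping by $L^2\sum_k\rho_kq_k$, and for FISTA-G this is a
constant multiple of the total dissipation. We do not claim that
Theorem~\ref{thm:general} is tight. It also does not cover methods with a
correction term, such as OGM-G, which the frameworks of \cite{LPR,Flo} do
cover. An equally direct bound for those methods would be of interest.

\appendix

\section{Proofs of the preliminary inequalities}\label{s:prelim}

\begin{proof}[Proof of \eqref{eq:three}]
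Smoothness and convexity of $f$ give
$F(w)\le m_x(w)\le F(w)+\frac L2\norm{x-w}^2$ for all $w$. Since $m_x$ is
$L$-strongly convex with minimizer $x^\oplus$,
\[
F(x^\oplus)+\frac L2\norm{x^\oplus-w}^2
\le m_x(x^\oplus)+\frac L2\norm{x^\oplus-w}^2
\le m_x(w)\le F(w)+\frac L2\norm{x-w}^2.
\]
In particular, $F(x^\oplus)$ is finite, and so are the energies of
Section~\ref{s:main}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:sub}]
The condition $0\in\partial m_x(x^\oplus)$ means
$\G(x)-\nabla f(x)\in\partial g(x^\oplus)$. Hence
$\G(x)+\nabla f(x^\oplus)-\nabla f(x)$ lies in $\partial F(x^\oplus)$, and
its norm is at most $\norm{\G(x)}+L\norm{x^\oplus-x}=2\norm{\G(x)}$.
\end{proof}

\end{document}
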